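# QUADRATIC CONVERGENCE OF A GAUSS–NEWTON METHOD WITH ONE PROJECTION PER ITERATION UNDER ROBINSON'S CONDITION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The projected Gauss–Newton method for constrained equations was recently shown to converge only linearly in general. We prove that a simple modification, which still uses one linear system and one projection per iteration, converges locally Q-quadratically if the derivative is Lipschitz-continuous and Robinson's condition holds. The constraint set is any closed convex set, with the steps taken in its affine hull. Solutions need not be isolated, and no smoothness of the boundary or strict complementarity is required. For affine equations having a solution interior to the set, the method terminates after a number of steps polynomial in the number of equations and a Slater condition number. The analysis also shows that the classical Douglas–Rachford method terminates finitely for any affine subspace of $\mathbb R^p$ and any closed convex set whose interior it meets.

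**Key words:** constrained equation; Gauss–Newton method; projection; Robinson's condition; quadratic convergence; Douglas–Rachford method; finite termination.

**AMS subject classifications.** 65J15, 49M15, 65K05, 90C25.

## 1 Introduction

The subject of this paper is the problem

$$\Phi(u)=0,\quad u\in P, \tag{1.1}$$

with a smooth $\Phi:\mathbb R^p\to\mathbb R^q$ and a closed convex set $P\subset\mathbb R^p$ whose Euclidean projection $\pi_P$ is easy to compute. We take $P$ to have nonempty interior. If it does not, $\mathbb R^p$ should be replaced everywhere, including in the method, by the affine hull of $P$.

Newton-type methods that keep the constraint in their subproblems converge quadratically under standard assumptions [6, 12, 18], but they solve an optimization problem over $P$ at every iteration. A much cheaper alternative is the *projected Gauss–Newton method*

$$u^{k+1}=\pi_P\big(u^k-(\Phi'(u^k))^\dagger\Phi(u^k)\big), \tag{1.2}$$

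where $\dagger$ denotes the pseudoinverse. Superlinear convergence of this iteration had been claimed in the literature; see [14]. Izmailov and Solodov [11] refuted the claim by an example involving a line and a half-plane. They proved R-linear convergence under full row rank of the derivative and a constrained error bound. The projected Levenberg–Marquardt method is also only linearly convergent in general [3, 11].

The counter-example in [11] is not degenerate. At its solution $\bar u$, it satisfies *Robinson's condition*

$$0\in\operatorname{int}\big(\Phi'(\bar u)(P-\bar u)\big). \tag{1.3}$$

This raises the question whether the Newtonian rate must be given up when the constrained subproblem is replaced by a single projection.

We show that under (1.3) it need not be. Fix $\alpha\in(1,2)$. Given $y^k\in\mathbb R^p$, set

$$u^k=\pi_P(y^k),\qquad n^k=y^k-u^k,\qquad y^{k+1}=y^k+v^k, \tag{1.4}$$

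where $v^k$ solves the problem

$$\text{minimize}\quad \frac12\|v+\alpha n^k\|^2\quad\text{subject to}\quad \Phi(u^k)+\Phi'(u^k)v=0. \tag{1.5}$$

There are two differences from (1.2). The step is added to the unprojected point, and it is the solution of the linearized equation nearest to $-\alpha n^k$ rather than to $0$. If $\Phi'(u^k)$ has rank $q$, then

$$v^k=-\alpha n^k-(\Phi'(u^k))^\dagger\big(\Phi(u^k)-\alpha\Phi'(u^k)n^k\big). \tag{1.6}$$

Thus the only notable extra cost is one matrix-vector product, and $\Phi$ is still evaluated only on $P$.

Our main result, Theorem 4.1, states that under (1.3) and Lipschitz continuity of $\Phi'$, the sequence $\{u^k\}$ converges Q-quadratically from every starting point near $\bar u$. The asymptotic constant obeys the same bound as for the unconstrained Gauss–Newton method. In addition, $O(\log\log(1/\varepsilon))$ iterations give accuracy $\varepsilon$, uniformly over these starting points.

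Earlier superlinearly convergent projection methods need more work per step or more structure. Pang [16, 17] solves quadratic programs built from supporting half-spaces. He obtains multi-step superlinear convergence when sufficiently many of them are stored, and Newtonian rates under conditions on the boundaries. The method of Charisopoulos and Davis [7] uses up to $p$ subgradients per step, and assumes semismoothness uniformly along the solution set. The quadratic rate in [4] for a circumcentered-reflection method concerns two convex sets with smooth boundaries. We know of no earlier quadratic convergence result with one projection and one linear system per iteration for an arbitrary closed convex $P$.

For affine $\Phi$ and the limiting value $\alpha=1$, the iteration (1.4), (1.5) is the Douglas–Rachford method [13]. Building on Spingarn's work [21], Bauschke, Dao, Noll and Phan [2] proved its finite termination under Slater's condition for an affine subspace and a locally polyhedral set, and for a hyperplane and an epigraph; see also [1]. For more general sets, finite termination has been obtained by perturbing the constraints [9, 15]. Corollary 4.1 removes polyhedrality from the result of [2] without changing the method. For $\alpha\in(1,2)$, Theorem 3.1 moreover bounds the number of steps by a polynomial in $q$ and a Slater condition number. To our knowledge, both statements are new.

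The reason for this behavior is as follows. Up to higher-order terms, the error of $u^k$ is a linear expression in the tail sums of the normal vectors $n^j$. If these vectors decayed geometrically along a fixed direction, the error would make an acute angle with a normal at the limit, which convexity forbids. The proofs extend this observation to arbitrary patterns of decay.

Section 2 collects the auxiliary facts. Section 3 treats affine equations, and Section 4 the nonlinear case. Section 5 gives examples. They show that the bound on the number of steps must depend on $q$, and that for this method (1.3) cannot be relaxed to the assumptions used in [11] for the linear rate.

All norms are Euclidean unless stated otherwise, and $B(u,\delta)$ is the closed ball. We write $U$ for the solution set of (1.1), and $T_P(u)$ and $N_P(u)$ for the tangent and normal cones to $P$ at $u$. The iteration mapping $y^k\mapsto y^{k+1}$ is denoted by $\Psi$.

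## 2 Preliminaries

Let $y=u+n$ and $\widetilde y=\widetilde u+\widetilde n$, where $u=\pi_P(y)$ and $\widetilde u=\pi_P(\widetilde y)$. Then $n\in N_P(u)$, and

$$\langle u-\widetilde u,\,n-\widetilde n\rangle\ge0,\qquad \max\{\|u-z\|,\|n\|\}\le\|y-z\|\quad\forall\,z\in P. \tag{2.1}$$

By [20, Theorem 6.6], condition (1.3) means that $\operatorname{rank}\Phi'(\bar u)=q$ and there exist $\bar w$ and $r>0$ such that

$$\bar w\in\ker\Phi'(\bar u),\qquad B(\bar u+\bar w,2r)\subset P. \tag{2.2}$$

For continuously differentiable $\Phi$, Robinson's stability theorem ([19], [5, Theorem 2.87]) shows that (1.3) implies the error bound

$$\operatorname{dist}(u,U)=O(\|\Phi(u)\|)\quad\text{as }u\in P\text{ tends to }\bar u. \tag{2.3}$$

The next lemma contains two standard counting arguments, familiar from the perceptron method and from spherical codes.

**Lemma 2.1**

(a) *Let $\|w\|\le2\kappa$, and let $x^1,\dots,x^m$ satisfy $\|x^i\|\le R$, $\langle w,x^i\rangle\ge1$, and $\langle x^i,x^j\rangle\le1/(8\kappa^2)$ for $i\ne j$. Then $m\le8\kappa^2R^2$.*

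(b) *If $m$ unit vectors in a $q$-dimensional space have pairwise inner products at most $1/(2q)$, then $m\le4q$.*

**Proof.** Item (a) follows from

$$\frac{m^2}{4\kappa^2}\le\Big\|\sum_i x^i\Big\|^2\le mR^2+\frac{m^2}{8\kappa^2}.$$

For (b), let $(g_{ij})$ be the Gram matrix, and $\gamma=1/(2q)$. This matrix is positive semidefinite, with trace $m$ and rank at most $q$. Hence $\sum_{i,j}g_{ij}^2\ge m^2/q$ and $\sum_{i\ne j}g_{ij}\ge-m$. For $i\ne j$ we have $(g_{ij}+1)(\gamma-g_{ij})\ge0$, that is, $g_{ij}^2\le\gamma-(1-\gamma)g_{ij}$. Summation gives $m^2/q\le\gamma m^2+2m$. ∎

We shall use three classical combinatorial facts:

- A finite family of intervals with at most $m$ pairwise disjoint members can be pierced by $m$ points.
- A finite family of intervals covering each point at most $m$ times splits into $m$ families of pairwise disjoint intervals.
- A sequence of more than $m^2$ distinct reals has a monotone subsequence with more than $m$ terms [10].

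The last auxiliary result concerns scalar sequences. Fix an integer $H\ge2$, and set $h=\lceil\ln(2H)\rceil$. Let $a_i>0$ be given for $i$ in a finite integer interval, and let $\lambda_i=\ln(a_i/a_{i+1})$. Whenever $2k,\dots,2k+3$ belong to this interval, set

$$I_k=\big[\min\{\lambda_{2k},\lambda_{2k+1},\lambda_{2k+2}\},\ \max\{\lambda_{2k},\lambda_{2k+1},\lambda_{2k+2}\}+h\big]. \tag{2.4}$$

**Definition 2.1** Given $\lambda\in\mathbb R$, let $F_i=\exp(\lambda i)a_i$. An integer interval $[i_0,i_1]$ is a *$\lambda$-hump* if

$$\sum_{i_0<i<i_1}F_i\ge H(F_{i_0}+F_{i_1}).$$

**Lemma 2.2** *Suppose that for each $\lambda$ there are at most $m\ge1$ pairwise disjoint $\lambda$-humps. Then every real number belongs to $O(h^2H^6m^2)$ of the intervals $I_k$, with an absolute constant in $O(\cdot)$.*

**Proof.** Fix $\bar\lambda\in\mathbb R$. Call an integer interval *flat* if $|\lambda_i-\bar\lambda|\le3h$ whenever $i$ and $i+1$ belong to it. We first bound the length of flat intervals.

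Set $R=32H^2$, and consider a flat interval with center $c$ and radius $3hR^2+R$. Let $i_*$ maximize

$$\ln a_i+\bar\lambda i-(i-c)^2/R^2$$

on this interval. Comparison with $i=c$ gives $|i_*-c|\le3hR^2$. For $\lambda'=\bar\lambda-2(i_*-c)/R^2$, maximality implies that

$$\ln a_i+\lambda' i\le\ln a_{i_*}+\lambda' i_*+(i-i_*)^2/R^2.$$

Choose $\lambda$ within $1/R$ of $\lambda'$ from the grid $\{\bar\lambda+j/R\mid j\in\mathbb Z,\ |j|\le6hR\}$. The corresponding numbers $F_i$ satisfy $F_i\le\exp(2)F_{i_*}<8F_{i_*}$ for $|i-i_*|\le R$.

There exists $i_1\in(i_*,i_*+R]$ with $\sum_{i_*\le i<i_1}F_i\ge2HF_{i_1}$. Otherwise, every $F_i$ in this range would exceed $F_{i_*}/(2H)$, and then $F_{i_*+R}>RF_{i_*}/(4H^2)=8F_{i_*}$. In the same way, there exists $i_0\in[i_*-R,i_*)$ with $\sum_{i_0<i\le i_*}F_i\ge2HF_{i_0}$. Thus $[i_0,i_1]$ is a $\lambda$-hump.

The grid has $12hR+1$ points, and each admits at most $m$ disjoint humps. Cutting any flat interval into pieces of the size just considered, we conclude that its length is $O(h^2R^3m)=O(h^2H^6m)$.

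Observe next that for any $\lambda$,

$$i<j,\quad\lambda_i\le\lambda-h,\quad\lambda_j\ge\lambda+h\quad\Longrightarrow\quad[i,j+1]\text{ is a }\lambda\text{-hump}, \tag{2.5}$$

because $F_{i+1}\ge2HF_i$ and $F_j\ge2HF_{j+1}$. Delete at most $2m$ indices so as to pierce all $(\bar\lambda\pm2h)$-humps. This affects at most $4m$ of the sets $\{2k,\dots,2k+3\}$, and leaves at most $2m+1$ runs of consecutive indices.

Consider one run. Let $k\le k'$ be the first and last values for which such a set lies in the run and the interval (2.4) contains $\bar\lambda$. The triple defining $I_k$ has an entry at most $\bar\lambda$, and the triple defining $I_{k'}$ has an entry at least $\bar\lambda-h$. By (2.5) with $\lambda=\bar\lambda\pm2h$, we have $|\lambda_i-\bar\lambda|<3h$ for $2k+2<i<2k'$. Hence $k'-k=O(h^2H^6m)$. Summing over the runs completes the proof. ∎

## 3 The affine case

In this section $\Phi$ is affine, with derivative of rank $q$. Let $M=\Phi^{-1}(0)$, and let $L$ be the subspace parallel to $M$. Denote by $Q$ and $\Pi$ the orthogonal projectors onto $L$ and $L^\perp$, respectively. For any $z\in M$, formula (1.6) gives

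$$\Psi(y)-z=Q(y-z)-\alpha Qn+\Pi n,\qquad n=y-\pi_P(y). \tag{3.1}$$

**Remark 3.1** For $\alpha=1$, this is the Douglas–Rachford mapping

$$\Psi(y)=y-\pi_P(y)+\pi_M(2\pi_P(y)-y).$$

For general $\alpha$, the recurrence (3.1) is satisfied by $y^k=x^k-b^{k+1}$, where

$$b^{k+1}=(I-\pi_M)(x^k-a^k),\quad a^{k+1}=(I-\pi_P)(x^k-b^{k+1}),\quad x^{k+1}=x^k-\alpha(a^{k+1}+b^{k+1}).$$

This is the alternating direction method of multipliers with step length $\alpha$, applied to the dual of the feasibility problem. Its convergence for step lengths below 2 in such settings is known; see [8]. We prove the following lemma to have explicit constants.

Define $\|y\|_*^2=\alpha^{-1}\|Qy\|^2+\|\Pi y\|^2$. For $\alpha\in[1,2)$, we have $\|y\|_*\le\|y\|\le\sqrt2\|y\|_*$.

**Lemma 3.1** *Let $\alpha\in[1,2)$. Then $\Psi$ is nonexpansive in $\|\cdot\|_*$, and it fixes every point of $U$. Suppose in addition that for some $r>0$ and $\kappa\ge1$,*

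$$z\in M,\qquad B(z,r)\subset P,\qquad\sqrt2\,\|y^0-z\|\le\kappa r. \tag{3.2}$$

*Then $\{y^k\}$ stays in $B(z,\kappa r)$ and converges to some $u^*\in U$. The errors $e_k=\|y^k-u^*\|$ satisfy*

$$e_{k+j}\le3\rho^je_k\quad\forall\,k,j\ge0,\qquad\text{where }\rho^2=1-\frac{2-\alpha}{18\kappa^2}. \tag{3.3}$$

**Proof.** In the notation of (2.1), expanding the squares gives

$$\begin{aligned}\|y-\widetilde y\|_*^2-\|\Psi(y)-\Psi(\widetilde y)\|_*^2={}&2\langle u-\widetilde u,n-\widetilde n\rangle\\&+(2-\alpha)\|Q(n-\widetilde n)\|^2+\|\Pi(u-\widetilde u)\|^2.\end{aligned} \tag{3.4}$$

The right-hand side is nonnegative, and points of $U$ are fixed by (3.1). Hence $y^k\in B(z,\kappa r)$ for all $k$.

Let $y=u+n\in B(z,\kappa r)$, and $\eta=\|\Pi(u-z)\|$. Since $n\in N_P(u)$ and $B(z,r)\subset P$,

$$r\|n\|\le\langle n,u-z\rangle\le\kappa r(\|Qn\|+\eta). \tag{3.5}$$

If $\eta>0$, then $z'=z-(r/\eta)\Pi(u-z)$ belongs to $P$, and $(ru+\eta z')/(r+\eta)$ belongs to $U$. Therefore $\operatorname{dist}(u,U)\le(\kappa+1)\eta$, which also holds if $\eta=0$. Together with (3.5), this gives $\operatorname{dist}(y,U)\le3\kappa(\|Qn\|+\eta)$.

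Let $d_k$ be the distance from $y^k$ to $U$ in $\|\cdot\|_*$. Using a nearest point as $\widetilde y$ in (3.4), we obtain $d_{k+1}\le\rho d_k$. All later iterates remain within $d_k$ of this point in the same norm. Hence they converge to some $u^*\in U$ with $\|y^k-u^*\|_*\le2d_k$, and (3.3) follows. ∎

**Theorem 3.1** *Let $\Phi$ be affine with derivative of rank $q$, let $P$ be closed and convex, and let $\alpha\in(1,2)$. Assume that (3.2) holds.*

*Then $y^k=u^k=u^*\in U$ for all $k\ge N$, where*

$$N=\big\lceil C_\alpha(q+\kappa^2)^{30}\big\rceil, \tag{3.6}$$

*and $C_\alpha$ depends only on $\alpha$.*

No attempt has been made to reduce the exponent. What matters below is that $N$ depends on $P$ and $y^0$ only through $\kappa$.

**Proof.** Constants in $O(\cdot)$ depend only on $\alpha$. Translate so that $u^*=0$, and set

$$\beta=\alpha-1,\qquad\Gamma=\big\lceil32(q+\kappa^2/\beta^2)\big\rceil.$$

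Let $J$ be the least positive integer with $6\rho^{J-1}\le(1-\rho)/\Gamma$. Then $J=O(\Gamma\ln\Gamma)$.

*Step 1: basic relations.* Define

$$S_k=\sum_{j\ge k}n^j,\qquad\sigma_k=\sum_{j\ge k}\|n^j\|,\qquad\mu_k=\|\Pi n^{k-1}\|+\sigma_k.$$

These series converge by (2.1) and (3.3). From (3.1) we have $Qy^k=\alpha QS_k$ and $\Pi y^{k+1}=\Pi n^k$. Thus, for $k\ge1$,

$$Qu^k=Q(\beta S_k+S_{k+1}),\qquad\Pi u^k=\Pi(n^{k-1}-n^k)=\Pi(S_{k-1}-2S_k+S_{k+1}). \tag{3.7}$$

We also have

$$\mu_k\ge\sigma_k\ge\mu_{k+1}\ge\|\Pi S_k\|,\qquad\|\Pi u^k\|\le\mu_k,\qquad e_{k+1}\le2\sigma_k. \tag{3.8}$$

By (3.3) and the choice of $J$, it follows that $\sum_{j\ge k+J}e_j\le\sigma_k/\Gamma$. Convexity of $P$ gives $\langle n^j,u^k\rangle\le\langle n^j,u^j\rangle\le\|n^j\|e_j$. Hence

$$\sigma_{k+J}\le\frac{\sigma_k}\Gamma,\qquad\langle n^j,u^k\rangle\le\frac{\sigma_k\|n^j\|}\Gamma\quad\forall\,j\ge k+J. \tag{3.9}$$

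For $k\ge J$, we have $\|u^k\|\le6\kappa r\rho^k\le r/2$. The first inequality in (3.5) then shows that $w=-2z/r$ satisfies

$$w\in L,\qquad\|w\|\le2\kappa,\qquad\langle w,n^k\rangle\ge\|n^k\|\quad\forall\,k\ge J. \tag{3.10}$$

Suppose that $n^K\ne0$ for some $K>J$. Our goal is to bound $K$. Consider the positive nonincreasing sequence

$$a_{2k}=\mu_k,\qquad a_{2k+1}=\sigma_k,\qquad J\le k\le K,$$

and use for it the notation of Lemma 2.2, with $H=180\Gamma^3+5J$.

*Step 2: widely separated rates of decay.* Let $\mathcal K\subset[J,K-1]$ consist of integers that differ pairwise by more than $J$. We claim that $|\mathcal K|\le\Gamma$ if either of the following holds:

$$\lambda_{2k+2}\ge\lambda_{2j+1}+\ln\Gamma\quad\text{for all }k<j\text{ in }\mathcal K, \tag{3.11}$$

$$\lambda_{2j+1}\ge\lambda_{2k}+\ln\Gamma\quad\text{for all }k<j\text{ in }\mathcal K. \tag{3.12}$$

Condition (3.11) reads $\Gamma\sigma_{k+1}\sigma_j\le\mu_{k+1}\mu_{j+1}$. Since $\mu_{j+1}\le\sigma_j$, it implies $\|\Pi n^k\|\ge\mu_{k+1}/2$ for every $k\in\mathcal K$ except possibly the last, which we discard. By (3.7), $\|u^{k+1}-\Pi n^k\|\le3\sigma_{k+1}$. Hence (3.9) gives, for the remaining $k<j$,

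$$\langle\Pi n^j,\Pi n^k\rangle\le4\sigma_j\sigma_{k+1}\le\frac{16}\Gamma\|\Pi n^j\|\,\|\Pi n^k\|.$$

Since $\dim L^\perp=q$, Lemma 2.1(b) yields $|\mathcal K|\le4q+1\le\Gamma$.

Condition (3.12) reads $\Gamma\mu_k\mu_{j+1}\le\sigma_k\sigma_j$. For $Y_k=\beta S_k+S_{k+1}$, relations (3.7)–(3.9) give

$$\langle QY_j,QY_k\rangle=\langle Y_j,u^k\rangle-\langle\Pi Y_j,\Pi u^k\rangle\le\frac{2\sigma_j\sigma_k}\Gamma+2\mu_{j+1}\mu_k\le\frac{4\sigma_j\sigma_k}\Gamma.$$

By (3.10), Lemma 2.1(a) applies to the vectors $QY_k/(\beta\sigma_k)$ with $R=2/\beta$. It yields $|\mathcal K|\le32\kappa^2/\beta^2\le\Gamma$.

*Step 3: counting humps.* We claim that for each $\lambda$ there are at most $m=8(J+1)\Gamma^3$ pairwise disjoint $\lambda$-humps.

By (3.8) and (3.9), $\sum_{i>i_0}a_i\le4Ja_{i_0}$. Since $H>4J$, there are no humps with $\lambda\le0$. Let $\lambda>0$, $s=\exp(\lambda)$, and $t=s^2$.

Call an even index $i=2k+2$ a *peak* if $F_i>\Gamma(F_{i-1}+F_{i+1})$. At a peak,

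$$\lambda_{2k+1}<\lambda-\ln\Gamma,\qquad\lambda_{2k+2}>\lambda+\ln\Gamma.$$

Splitting these $k$ into residue classes modulo $J+1$ and using (3.11), we see that there are at most $(J+1)\Gamma$ peaks.

Now consider a hump $[i_0,i_1]$ containing no peak. Set

$$E=F_{i_0}+F_{i_1},\qquad\Sigma=\sum_{k:\ i_0\le2k+1<i_1}t^k\sigma_k,$$

$$X=\frac1\Sigma\sum_{k:\ i_0\le2k+1<i_1}t^kS_k,\qquad Z=\frac1\Sigma\sum_{k:\ i_0\le2k<i_1}t^ku^k.$$

The sum of $F_i$ over the odd indices of the hump is at most $s\Sigma+E$. The sum over its interior even indices is therefore at most $2\Gamma(s\Sigma+E)$. Hence $HE\le3\Gamma(s\Sigma+E)$, and so

$$E\le\frac{6\Gamma}H\,s\Sigma\le s\Sigma. \tag{3.13}$$

Using (3.8) and (3.10), we deduce that

$$\langle w,X\rangle\ge1,\qquad\|X\|\le1,\qquad s\|\Pi X\|\le\frac{2\Gamma(s\Sigma+E)+E}{s\Sigma}\le5\Gamma. \tag{3.14}$$

We next show that $Z$ is close to $DX$, where

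$$D=(\beta+1/t)Q+(t-2+1/t)\Pi$$

is symmetric and positive semidefinite. Define $g_{2k}=t^k\Pi S_{k-1}$ and $g_{2k+1}=t^k(D-t\Pi)S_k$. By (3.7),

$$t^kDS_k=g_{2k+1}+g_{2k+2},\qquad t^ku^k=g_{2k}+g_{2k+1}+t^kS_{k+1}-t^{k-1}S_k.$$

Let $k_0$ and $k_1$ be the first and last indices in the sum defining $Z$. Then $i_0\in\{2k_0-1,2k_0\}$ and $i_1\in\{2k_1+1,2k_1+2\}$. All interior terms cancel in the difference, leaving

$$\Sigma(Z-DX)=\pm g_{i_0}\pm g_{i_1}+t^{k_1}S_{k_1+1}-t^{k_0-1}S_{k_0}.$$

In the norm $|g|=\|Qg\|+\|\Pi g\|/s$, relations (3.8) give $|g_i|\le4F_i/s$. The last two terms above have norms at most $2F_{i_1}/s$ and $2F_{i_0}/s$, respectively. Thus, by (3.13),

$$|Z-DX|\le\frac{6E}{s\Sigma}\le\frac{36\Gamma}H. \tag{3.15}$$

Let $X'$ correspond to another $\lambda$-hump without peaks, beginning at $i_1+2J$ or later. Then $X'=\sum_{j\ge k_1+J}c_jn^j$, with $c_j\ge0$ and $\sum_jc_j\|n^j\|=1$. By (3.9) and (3.13),

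$$\langle X',Z\rangle\le\frac{\Sigma+E/s}{\Gamma\Sigma}\le\frac2\Gamma.$$

Combining this with (3.15), and with (3.14) for $X'$, we obtain

$$\langle X',DX\rangle\le\frac2\Gamma+\frac{180\Gamma^2}H\le\frac3\Gamma.$$

For any family of humps separated in this way, Lemma 2.1(a) therefore applies to the vectors $\beta^{-1/2}D^{1/2}X$, with $R^2=27\Gamma^2/\beta$. Such a family has at most $7\Gamma^3$ members.

Each hump contains at least three indices. Hence taking every $(J+1)$-st member of a disjoint family produces the required separation. Adding the humps that contain peaks, we obtain the claimed bound $m$.

*Step 4: conclusion.* By Lemma 2.2, the intervals $I_k$ cover each point at most $m'=O(h^2H^6m^2)$ times. Retain those $k\in[J,K-1]$ that are multiples of $J+1$, and split their intervals into $m'$ families of pairwise disjoint intervals.

Within one family, a subsequence of intervals moving to the left as $k$ increases satisfies (3.11), since $h\ge\ln\Gamma$. A subsequence moving to the right satisfies (3.12). By Step 2 and the Erdős–Szekeres theorem, each family has at most $\Gamma^2$ members. Therefore,

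$$K=O(Jm'\Gamma^2)=O(\Gamma^{29}\ln^5\Gamma)=O\big((q+\kappa^2)^{30}\big).$$

Thus $\sigma_k=0$ beyond this bound, and the last inequality in (3.8) completes the proof. ∎

## 4 Local convergence

Theorem 3.1 will give convergence of the nonlinear method, with a quadratic estimate over every $N$ steps. To obtain the one-step estimate, we show that the vectors $n^k$ are eventually as small as the linearization error. The device of choosing, in a pointed cone, an element that makes an acute angle with the whole cone comes from the polyhedral arguments in [2, 21]. Here it is applied to a limit of rescaled sequences.

**Lemma 4.1** *Let $P$ be closed and convex with $0\in P$. Let $L$ be a subspace meeting $\operatorname{int}P$, with projectors $Q$ and $\Pi$ as above. Let $y^k=u^k+n^k$, where $u^k=\pi_P(y^k)$, and set $e_k=\|y^k\|$. Assume that, for some $c>0$, $\rho\in(0,1)$, $\tau>0$, and all $k,j\ge0$,*

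$$y^{k+1}=Qy^k-\alpha Qn^k+\Pi n^k+\omega^k,\qquad\|\omega^k\|\le ce_k^{1+\tau},\qquad e_{k+j}\le c\rho^je_k. \tag{4.1}$$

*Then $\sigma_k=\sum_{j\ge k}\|n^j\|$ has the following properties.*

(a) *If $\alpha\in(1,2)$, then $\sigma_k=O(e_k^{1+\tau})$.*

(b) *If $\alpha=1$ and $\omega^k=0$ for all $k$, then $\sigma_k=0$ for all large $k$.*

**Proof.** Define $\beta$ and $S_k$ as before. Summing the $Q$-components of (4.1), and using its $\Pi$-component directly, we obtain

$$Qu^k=Q(\beta S_k+S_{k+1})+O(e_k^{1+\tau}),\qquad\Pi u^{k+1}=\Pi(n^k-n^{k+1})+O(e_k^{1+\tau}), \tag{4.2}$$

$$e_{k+1}\le2\sigma_k+O(e_k^{1+\tau}). \tag{4.3}$$

In case (b), the remainders vanish.

Suppose that the assertion fails. In either case, there is a subsequence of indices $k$ along which $\sigma_k>0$, and the remainders above, with $k$ replaced by any $k+j$, $j\ge0$, are $o(\sigma_k)$. By (2.1), (4.1) and (4.3), we have $\|n^{k+j}\|/\sigma_k=O(\rho^j)$ uniformly along this subsequence.

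By a diagonal argument, we may assume that $n^{k+j}/\sigma_k\to\nu^j$ for every $j\ge0$. The limits decay geometrically. Dominated convergence and closedness of the graph of $N_P$ give

$$\sum_{j\ge0}\|\nu^j\|=1,\qquad\nu^j\in N_P(0).$$

Since $u^{k+j}/\sigma_k\in T_P(0)$, relation (4.2) implies that

$$Q\Big(\beta\nu^j+\alpha\sum_{i>j}\nu^i\Big)+\Pi(\nu^{j-1}-\nu^j)\in T_P(0)\quad\forall\,j\ge1.$$

Let $W\subset N_P(0)$ be the closed convex cone generated by the $\nu^j$. Summing over $j>l$, we find for each $l\ge0$ an element $x^l\in W$ such that

$$Qx^l+\Pi\nu^l\in T_P(0). \tag{4.4}$$

We claim that $W\subset L$. Take $z\in L$ and $r>0$ with $B(z,r)\subset P$, and let $w=-z/r$. Then $\langle w,x\rangle\ge\|x\|$ on $W$. Hence $W_1=\{x\in W\mid\langle w,x\rangle=1\}$ is nonempty, compact and convex, and it generates $W$.

Let $\bar x$ minimize $\|Qx\|$ on $W_1$. Since $w\in L$, we have $Q\bar x\ne0$, and optimality gives

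$$\langle Q\bar x,Qx\rangle\ge\|Q\bar x\|^2>0\quad\forall\,x\in W_1.$$

Consequently, every $\widetilde x\in W$ close enough to $\bar x$ satisfies $\langle Q\widetilde x,Qx\rangle\ge0$ for all $x\in W$. As $\widetilde x\in N_P(0)$, it follows from (4.4) that $\langle\Pi\widetilde x,\nu^l\rangle\le0$ for all $l$. Since $\widetilde x\in W$, this forces $\Pi\widetilde x=0$. Taking $\widetilde x=\bar x$, and then $\widetilde x=\bar x+\varepsilon\nu^j$ with small $\varepsilon>0$, proves the claim.

In case (a), set $\xi=\beta\nu^0+\alpha\sum_{i\ge1}\nu^i$. Then $\xi\in N_P(0)\cap L$, and $\xi\ne0$ because $\langle w,\xi\rangle\ge\beta$. By (4.2), along the subsequence,

$$0\ge\frac{\langle\xi,u^k\rangle}{\sigma_k}=\frac{\langle\xi,Qu^k\rangle}{\sigma_k}\to\|\xi\|^2>0,$$

a contradiction. In case (b), the same argument applies to $\xi=\sum_{i\ge0}\nu^i$ and $u^{k-1}$, since $Qu^{k-1}=QS_k$. ∎

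**Corollary 4.1** *Let $M\subset\mathbb R^p$ be an affine subspace, and let $P$ be a closed convex set with $M\cap\operatorname{int}P\ne\emptyset$.*

*Then the Douglas–Rachford method, with either order of the two sets, reaches a point of $M\cap P$ in finitely many steps from every starting point.*

**Proof.** Condition (3.2) holds with a sufficiently large $\kappa$. For the order in Remark 3.1, apply Lemma 3.1, move the limit to the origin, and use Lemma 4.1(b) and (4.3) with zero remainder. The mappings for the two orders are conjugate by the reflection in $M$, which fixes $M\cap P$ pointwise. ∎

We can now prove the main result.

**Theorem 4.1** *Let $P\subset\mathbb R^p$ be a closed convex set with nonempty interior, and let $\alpha\in(1,2)$. Let $\Phi$ be differentiable near a solution $\bar u$ of (1.1), with*

$$\|\Phi'(u^1)-\Phi'(u^2)\|\le\ell\|u^1-u^2\|^\tau\quad\text{for all }u^1,u^2\text{ near }\bar u, \tag{4.5}$$

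*where $\tau\in(0,1]$. Assume Robinson's condition (1.3). Define $N$ by (3.6) with $\kappa=1+2\|\bar w\|/r$, where $\bar w$ and $r$ are as in (2.2).*

*Then there exists $C>0$ with the following property. For every $\delta>0$ and every $y^0$ close enough to $\bar u$, the method (1.4), (1.5) uniquely defines sequences $\{y^k\}$ and $\{u^k\}$ in $B(\bar u,\delta)$. They converge to the same $u^*\in U$, and the following assertions hold.*

(a) *For all $k\ge0$,*

$$\|u^{k+N}-u^*\|\le\|y^{k+N}-u^*\|\le C\|y^k-u^*\|^{1+\tau}.$$

(b) *Either $u^k=u^*$ for all large $k$, or*

$$\limsup_{k\to\infty}\frac{\|u^{k+1}-u^*\|}{\|u^k-u^*\|^{1+\tau}}\le\frac{\ell}{1+\tau}\,\big\|(\Phi'(u^*))^\dagger\big\|. \tag{4.6}$$

*In particular, for $\tau=1$, the sequence $\{u^k\}$ converges Q-quadratically.*

**Proof.** Near $\bar u$, the derivative has rank $q$. Hence $\Psi$ is well-defined there, and $(\Phi'(\cdot))^\dagger$ is Hölder-continuous with exponent $\tau$.

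For $z\in U$ near $\bar u$, let $\Psi_z$ be the iteration mapping for the affine equation $\Phi'(z)(u-z)=0$ on $P$. Let $Q_z$ be the projector onto $\ker\Phi'(z)$. From (1.6), (2.1) and (4.5),

$$\Psi(y)-\Psi_z(y)=O(\|y-z\|^{1+\tau}), \tag{4.7}$$

uniformly for $y$ and $z\in U$ near $\bar u$. For such points, (2.2) also gives

$$B(z+Q_z\bar w,r)\subset P,\qquad\sqrt2\,\|y-z-Q_z\bar w\|\le\kappa r. \tag{4.8}$$

Thus Theorem 3.1 applies to $\Psi_z$ and the starting point $y$, always with the same $N$.

Let $z$ be a point of $U$ nearest to $y$, and $d=\|y-z\|$. By Lemma 3.1, $\Psi_z$ fixes $z$ and is Lipschitz-continuous with constant $\sqrt2$. Induction using (4.7) gives

$$\Psi^j(y)-y=O(d),\qquad\Psi^j(y)-\Psi_z^j(y)=O(d^{1+\tau}),\qquad j=1,\dots,N. \tag{4.9}$$

The point $\widetilde u=\Psi_z^N(y)$ belongs to $P$, satisfies $\Phi'(z)(\widetilde u-z)=0$, and lies within $\sqrt2\,d$ of $z$. Hence $\Phi(\widetilde u)=O(d^{1+\tau})$. By (2.3) and (4.9),

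$$\operatorname{dist}(\Psi^N(y),U)=O\big((\operatorname{dist}(y,U))^{1+\tau}\big)\quad\text{as }y\to\bar u. \tag{4.10}$$

In a small neighborhood of $\bar u$, every $N$ steps therefore at least halve the distance to $U$. By (4.9), the total displacement while the iterates stay there is $O(\operatorname{dist}(y^0,U))$. If $y^0$ is close enough to $\bar u$, it follows by induction that they remain in this neighborhood and in $B(\bar u,\delta)$, and converge to some $u^*\in U$.

The same argument started at $y^k$ gives $e_k:=\|y^k-u^*\|=O(\operatorname{dist}(y^k,U))$, with a uniform constant. Together with (4.10) and (2.1), this proves (a) and the claims preceding it. It also gives $e_{k+j}=O(2^{-j/N}e_k)$.

To prove (b), translate so that $u^*=0$, and set $A=\Phi'(0)$, $L=\ker A$. If some $e_k$ vanishes, the sequences are constant from then on, so assume otherwise. By (4.7) and (4.8) with $z=u^*$, Lemma 4.1(a) applies. Combined with (4.2) and (4.3), it yields

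$$n^k=O(e_k^{1+\tau}),\qquad Qu^k=O(e_k^{1+\tau}),\qquad e_{k+1}=O(e_k^{1+\tau}). \tag{4.11}$$

In particular, $\|u^k\|/e_k\to1$, and $\{u^k\}$ converges with Q-order $1+\tau$.

It remains to bound the constant. Pass to a subsequence attaining the upper limit in (4.6), along which

$$\frac{u^{k+1}}{\|u^k\|^{1+\tau}}\to\xi\in T_P(0),\qquad\frac{n^k}{\|u^k\|^{1+\tau}}\to\nu\in N_P(0).$$

By (4.11) at the index $k+1$, we have $Q\xi=0$ and $n^{k+1}=o(\|u^k\|^{1+\tau})$. The constraint in (1.5) reads

$$\Phi'(u^k)(u^{k+1}+n^{k+1}-n^k)=\Phi'(u^k)u^k-\Phi(u^k).$$

By (4.5), the norm of the right-hand side is at most $\ell\|u^k\|^{1+\tau}/(1+\tau)$. Hence $\|A(\xi-\nu)\|\le\ell/(1+\tau)$. Since $\langle\xi,\nu\rangle\le0$ and $\xi=A^\dagger A\xi$, we conclude that

$$\|\xi\|^2\le\langle\xi,\xi-\nu\rangle=\langle\xi,A^\dagger A(\xi-\nu)\rangle\le\frac\ell{1+\tau}\|A^\dagger\|\,\|\xi\|.$$

This is (4.6). ∎

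**Remark 4.1** Item (a) is uniform in the starting point, and shows that accuracy $\varepsilon$ is reached within $O(N\log\log(1/\varepsilon))$ iterations. Item (b) is asymptotic, and we do not bound the index at which the one-step rate sets in. The method itself uses none of $N$, $\kappa$, $\ell$ or $\bar w$.

## 5 Examples

We begin with the counter-example that motivated this work.

**Example 5.1** ([11, Example 5.1]) Let $p=2$, $P=\{u\mid u_2\le0\}$, and $\Phi(u)=u_1-u_2$. Starting from $(1,0)$, the method (1.2) generates $u^k=(2^{-k},0)$. From the same point, the method (1.4), (1.5) with $\alpha=3/2$ generates

$$y^1=\tfrac12(1,1),\quad y^2=\tfrac18(-1,3),\quad y^3=\tfrac1{32}(-11,1),\quad y^4=\tfrac1{128}(-25,-21),$$

and then the exact solution $y^5=\frac1{128}(-23,-23)$.

The next example shows that, for this method, (1.3) cannot be replaced by full row rank and the error bound (2.3).

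**Example 5.2** Let $p=3$, $P=\{u\mid u_3\ge|u_2|\}$, and $\Phi(u)=(u_1-u_2,\,u_3)$. Then $U=\{0\}$, the derivative has rank 2, and (2.3) holds, while (1.3) fails.

Take $y^0=(\varepsilon,0,-2\varepsilon)$ with $\varepsilon>0$. Whenever $y_3\le-|y_2|$, we have $\pi_P(y)=(y_1,0,0)$ and

$$\Psi(y)=\Big(\frac{y_1-\alpha y_2}2,\ \frac{y_1+(2-\alpha)y_2}2,\ y_3\Big).$$

The point $(0,0,-2\varepsilon)$ is fixed, so the nonexpansiveness in Lemma 3.1 gives $|y_2^k|\le\sqrt2\,\varepsilon$. Hence these formulas apply at every iteration, and

$$2u_1^{k+2}-(3-\alpha)u_1^{k+1}+u_1^k=0.$$

It follows that $\|u^k\|\le2(\|u^{k+1}\|+\|u^{k+2}\|)$ for all $k$. Since $u^0\ne0$, convergence is neither finite nor superlinear.

Finally, the dependence on $q$ in Theorem 3.1 cannot be removed, even for polyhedral sets.

**Example 5.3** Let $q\ge2$, $p=q+1$, and $M=L=\mathbb R\times\{0\}$. Choose unit vectors $b_0,\dots,b_{q-1}\in\mathbb R^q$ with

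$$\langle b_i,b_j\rangle=1/q\ \text{ if }|i-j|=1,\qquad\langle b_i,b_j\rangle=-1/q\ \text{ if }|i-j|\ge2.$$

They exist because the prescribed Gram matrix is diagonally dominant. For small $\varepsilon>0$, set $n^k=\varepsilon^k(1,b_k)$ for $0\le k<q$, and $n^k=0$ for $k\ge q$. Define $u^k$ for $k\ge1$ by (3.7). Then

$$u^k=\varepsilon^{k-1}\big((0,b_{k-1})+O(\varepsilon)\big)\ \text{ for }k\le q,\qquad u^k=0\ \text{ for }k>q.$$

Let

$$P=\{u\mid\langle n^j,u-u^j\rangle\le0,\ j=1,\dots,q-1\}.$$

For small $\varepsilon$, the number $\langle(1,b_j),u^k\rangle$ is negative if $k<j$, equals $\varepsilon^{j-1}(1/q+O(\varepsilon))$ if $k=j$, and is $O(\varepsilon^j)$ if $k>j$. Hence $u^k\in P$ and $n^k\in N_P(u^k)$ for all $k\ge1$.

Consequently, $y^k=u^k+n^k$ is the sequence generated by (3.1) from $y^1$, and it takes exactly $q$ steps to reach $U$. At the same time, (3.2) holds for the starting point $y^1$ with $z=(-2,0)$, $r=1$ and $\kappa=4$, for every $q$.
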